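\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\tK}{\widetilde{\mathbf{K}}}
\newcommand{\tT}{\widetilde{\mathbf{T}}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\UOT}{\operatorname{UOT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
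\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Error Rates for Importance Sparsification\\ of the Sinkhorn Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Spar-Sink} method approximates the entropic optimal transport (OT) cost between two histograms of size $n$ by running the Sinkhorn algorithm on about $s$ randomly chosen kernel entries. Existing guarantees for this type of estimator are of order $\sqrt{n/s}$, require $s\gtrsim n\log^4 n$, and assume a well-conditioned kernel or a kernel bounded away from zero. We prove a two-sided error bound for arbitrary marginals, arbitrary bounded costs and every regularization level $\eps>0$, valid once $s\gtrsim n\log n$. For fixed $\eps$ the rate is $n/s$. The dependence on $\eps$ is governed by an integral of covering numbers of the cost. For the squared Euclidean cost on $[0,1]^d$ with $d\ge3$, the error is of order
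\[
\min\bigl\{\eps^{1-d/2}\,n/s,\ (n/s)^{2/d}\bigr\}.
\]
A lower bound, matching up to a constant, shows that no sampling probabilities chosen without looking at the cost do better. For unbalanced optimal transport (UOT) we give a bound with explicit constants that needs no regularity condition and allows infinite costs. The main tool is a leave-one-out inequality for matrix scaling, derived from the theory of electrical networks, which involves no spectral gap.
\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal transport (OT) compares two probability measures through the cheapest way of moving one onto the other, and it is now a standard tool in statistics, machine learning and imaging \citep{peyre2019}. Most large computations add an entropic penalty of strength $\eps$ and solve the resulting problem by the Sinkhorn algorithm \citep{cuturi2013}. The same scheme handles unbalanced optimal transport (UOT), in which the marginal constraints become penalties \citep{chizat2018}.

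One iteration multiplies vectors by an $n\times n$ kernel matrix, so much work has gone into replacing this matrix by a cheaper one. Examples include low-rank approximation \citep{altschuler2019}, truncation guided by the current potentials \citep{schmitzer2019,ye2026}, and sparse reference plans built from projections \citep{hsieh2026}. The \textsc{Spar-Sink} method of \citet{li2023} keeps about $s$ entries, independently at random, and reweights them so that the sketch is unbiased. Their Theorem~1 states an error bound of order $\eps\sqrt{n^{3-2\alpha}/s}$, where $\alpha\in(1/2,1]$ measures the spectral norm of the kernel. It assumes $s\gtrsim n^{3-2\alpha}\log^4n$, a bounded condition number, and oscillation $O(\eps)$ of both the dense and the sparsified potentials.

Related results have similar restrictions. For semi-relaxed transport, \citet{ouyang2026} obtain the rate $\eps\sqrt{n/s}$ when $s\gtrsim n\log^4n$, the kernel is bounded below, and the weights within each marginal are comparable. \citet{landa2022} proves concentration of the scaling factors of random matrices whose entries are bounded above and below. \citet{duan2026} allow zero entries, for nearly uniform marginals and with constants exponential in the size of the cost relative to $\eps$. These results leave open whether the square root is necessary. They also say little about small $\eps$, where the optimal plan is concentrated and the scaling problem is badly conditioned.

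This paper addresses both points. We bound the error of the sparsified value for all marginals, all bounded costs and all $\eps>0$, assuming only a lower bound on the sampling probabilities that can be met with $s=O(n\log n)$. For fixed $\eps$ the error is $O(n/s)$. For costs of H\"older smoothness $\gamma\in(0,2]$ in dimension $d>\gamma$, it is of order
\[
\min\bigl\{\eps^{1-d/\gamma}\,n/s,\ (n/s)^{\gamma/d}\bigr\},
\]
and this is the exact worst-case order for sampling probabilities that do not depend on the cost. In particular, the estimator is consistent uniformly in $\eps\in(0,1]$. The method also gives a UOT bound without any regularity condition.

Our starting point is to measure how much the potentials move when one entry is added to the sample. Exchanging sampled and unsampled constraints in this way is the idea behind the sampling lemma of \citet{clarkson1995} and \citet{gartner2001}, and behind stability bounds in learning theory \citep{bousquet2002}. We show that the nonlinear effect of one entry is controlled by an effective resistance. Weighted by conductances, these resistances sum to less than $2n$ in every network on $2n$ vertices \citep{foster1949}, a fact that also underlies spectral graph sparsification \citep{spielman2011}. Large movements of the potentials are then treated scale by scale, using the block approximation of \citet{carlier2017}. To count blocks we use the parametrization of monotone sets due to \citet{minty1962}, which was applied to optimal plans by \citet{mccann2012} and to entropic costs by \citet{carlier2023}. Covering numbers also govern the different problem of sampling support points \citep{stromme2023,groppe2023}. In particular, Stromme controls the density of the entropic plan by a covering number at scale $\eps$, and Lemma~\ref{lem:blocks}(b) below is a bound of that kind.

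Section~\ref{sec:background} fixes notation, and Section~\ref{sec:method} describes the estimator. Section~\ref{sec:theory} states the results and discusses their conditions. Section~\ref{sec:conclude} lists what remains open. The Appendix contains all proofs.

\section{Background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$, and $\|\cdot\|$ is the Euclidean norm. Nonnegative vectors and matrices are identified with measures on $[n]$ and $[n]^2$. Thus $a(I)=\sum_{i\in I}a_i$, and $\sigma(\phi>L)$ is the sum of $\sigma_f$ over the pairs $f=(i,j)$ with $\phi_f>L$. A \emph{rectangle} is a set $I\times J\subseteq[n]^2$. A matrix $\phi$ is \emph{additive} if $\phi_{ij}=\alpha_i+\beta_j$ for some vectors $\alpha,\beta$. Histograms are assumed to have positive entries. Empty bins can be deleted, since the proofs of the upper bounds apply equally to matrices with at most $n$ rows and at most $n$ columns.

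\subsection{Optimal Transport Problem}

Let $\ba,\bb$ be probability vectors, and let $\U(\ba,\bb)$ be the set of nonnegative matrices with row sums $\ba$ and column sums $\bb$. For a nonnegative matrix $\A$, put
\[
\mathcal V(\A)=\min_{\T\in\U(\ba,\bb)}\ \eps\sum_f T_f\Bigl(\log\frac{T_f}{A_f}-1\Bigr).
\]
A term is $0$ if $T_f=0$, and $+\infty$ if $T_f>0=A_f$. Given a cost matrix $\C$, let $K_{ij}=\exp(-C_{ij}/\eps)$. With $H(\T)=-\sum_fT_f(\log T_f-1)$, the entropic OT cost is
\[
\OT_\eps=\min_{\T\in\U(\ba,\bb)}\ \langle\T,\C\rangle-\eps H(\T)=\mathcal V(\K).
\]
We denote the unique minimizer by $\pi$. It has the form $\pi_{ij}=u_iK_{ij}v_j$ with positive $u_i,v_j$. Whenever $\mathcal V(\A)$ is finite, the Sinkhorn algorithm, which alternately rescales the rows and columns of $\A$, converges to the corresponding minimizer \citep{csiszar1975}.

\subsection{Unbalanced Optimal Transport Problem}

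Now let $\ba,\bb$ have arbitrary total masses, and let $\lambda>0$. Write $\KL(\bm r\|\ba)=\sum_i\{r_i\log(r_i/a_i)-r_i+a_i\}$ and
\[
\mathcal W(\A)=\min_{\T\ge0}\ \eps\sum_f T_f\Bigl(\log\frac{T_f}{A_f}-1\Bigr)+\lambda\KL(\T\ind\|\ba)+\lambda\KL(\T^\top\ind\|\bb).
\]
The entropic UOT cost is $\UOT_{\lambda,\eps}=\mathcal W(\K)$, and its minimizer is again denoted by $\pi$. Here we allow $C_{ij}=+\infty$, as occurs for the Wasserstein--Fisher--Rao cost.

\section{Main Algorithm}\label{sec:method}

The algorithm we analyze is that of \citet{li2023}. Two details need attention: the sampling probabilities for very uneven marginals, and the value that is reported.

\subsection{Sampling Probabilities}

Given inclusion probabilities $q_f\in(0,1]$, let $\xi_f\sim\mathrm{Bernoulli}(q_f)$ be independent, and set
\begin{equation}\label{eq:sketch}
S=\{f:\xi_f=1\},\qquad \widetilde K_f=K_f\,\xi_f/q_f .
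\end{equation}
\textsc{Spar-Sink} takes $q_{ij}=\min(1,sp_{ij})$ for a probability matrix $(p_{ij})$, with $p_{ij}\propto\sqrt{a_ib_j}$ in the OT case. Our OT result covers any probabilities that satisfy
\begin{equation}\label{eq:design}
q_{ij}\ge\min\{1,\ k(a_i+b_j)\}\qquad\text{for all }i,j,
\end{equation}
where $k$ will be of order $s/n$.

Suppose that all entries of $\ba$ and $\bb$ are at most $c_a/n$. Then the condition $q_{ij}\ge c_3s/n^2$ of \citet{li2023} implies \eqref{eq:design} with $k=c_3s/(2c_an)$, and the sampling needs no change. For general marginals some change is unavoidable. For instance, let $\ba$ be uniform, let $b_1=1/2$, and spread the rest of $\bb$ evenly. A feasible plan needs $n/2$ entries in the first column, while the square-root rule supplies about $s/\sqrt n$. Algorithm~\ref{alg:main} enforces \eqref{eq:design} with $k=s/(4n)$ by mixing, and it keeps $\EE|S|\le s$.

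\subsection{Estimators for OT and UOT Problems}

The estimators are the optimal values of the sparsified problems,
\[
\widehat{\OT}_\eps=\mathcal V(\tK),\qquad \widehat{\UOT}_{\lambda,\eps}=\mathcal W(\tK).
\]
If $\tT$ is the sparse OT plan, then
\begin{equation}\label{eq:output}
\widehat{\OT}_\eps=\langle\tT,\C\rangle-\eps H(\tT)+\eps\sum_f\widetilde T_f\log q_f .
\end{equation}
The proofs of \citet{li2023} work with the duals of these sparsified problems, and \citet{ouyang2026} also report the sparsified optimal value. The pseudocode of \citet{li2023}, however, omits the last term of \eqref{eq:output}. When $q_f\equiv s/n^2$, the omission adds exactly $\eps\log(n^2/s)$ to the output. In view of Theorem~\ref{thm:ot}, the term is therefore needed for consistency at fixed $\eps$.

\begin{algorithm}[ht]
\caption{\textsc{Spar-Sink} for OT with arbitrary marginals}\label{alg:main}
\begin{algorithmic}[1]
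\State \textbf{Input:} $\ba,\bb,\C,\eps$, a budget $s$, and any probability matrix $(p_{ij})$
\State Set $q_{ij}=\min\{1,\ \frac s2p_{ij}+\frac{s}{4n}(a_i+b_j)\}$ and draw $\tK$ as in \eqref{eq:sketch}
\State Scale $\tK$ to the marginals $(\ba,\bb)$ by the Sinkhorn algorithm, obtaining $\tT$
\State \textbf{Output:} the value \eqref{eq:output}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

Our bounds involve two quantities. The first measures how well the sampling probabilities fit the optimal plan. For a nonnegative matrix $\sigma$, let $\sigma^\sharp_f=\sigma_f/q_f$ if $q_f<1$ and $\sigma_f^\sharp=0$ otherwise, and put
\[
\omega(\sigma)=\sum_i\max_j\sigma^\sharp_{ij}+\sum_j\max_i\sigma^\sharp_{ij}.
\]
If $q_{ij}\ge\min(1,sp_{ij})$, then
\begin{equation}\label{eq:omega-p}
\omega(\pi)\le\frac{2n}{s}\max_{f:\,\pi_f>0}\frac{\pi_f}{p_f}.
\end{equation}

The second quantity depends only on the cost. For $f=(i,j)$ and $f'=(i',j')$, the cost of swapping partners is
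\[
\chi(f,f')=C_{ij'}+C_{i'j}-C_{ij}-C_{i'j'}.
\]
A set of pairs is \emph{$t$-flat} if $|\chi(f,f')|\le t$ for any two of its elements, and \emph{$t$-monotone} if $\chi(f,f')\ge-t$ for any two of its elements. Let $\cN(t)$ be the least $N$ for which $[n]^2$ can be partitioned into $t$-flat rectangles so that every $2t$-monotone set meets at most $N$ of them. If $0\le C_{ij}\le D$, then $\cN(t)=1$ for $t\ge2D$.

\begin{theorem}\label{thm:ot}
Let $\ba,\bb$ be probability vectors, let $0\le C_{ij}\le D$, and let $\eps>0$. Assume that \eqref{eq:design} holds with $k\ge2000\log(6n)$. There is an event $\cG$, defined in terms of $\ba,\bb,(q_f)$ and $S$ alone, such that $\PP(\cG)\ge1-e^{-k/2000}$, the sketch $\tK$ can be scaled to the marginals $(\ba,\bb)$ on $\cG$, and
\begin{equation}\label{eq:main}
\EE\Bigl[\ind_{\cG}\bigl|\widehat{\OT}_\eps-\OT_\eps\bigr|\Bigr]
\le c\left(\frac{D+\eps}{k}+\int_0^{2D}\min\Bigl\{1,\ \omega(\pi),\ \frac{\cN(t)}{k}\Bigr\}\,dt\right),
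\end{equation}
where $c$ is an absolute constant. Moreover, for every $t\ge0$,
\begin{equation}\label{eq:omega-N}
\omega(\pi)\le 2e^{t/\eps}\,\cN(t)/k .
\end{equation}
\end{theorem}

Some event must be excluded, because the sparsified problem can be infeasible. For the same reason the order $n\log n$ of the budget cannot be lowered: under uniform sampling with $s\le\frac12n\log n$, some row is empty with probability tending to one. By Markov's inequality, the error is at most $1/\delta$ times the right side of \eqref{eq:main} with probability at least $1-\delta-e^{-k/2000}$.

To compare with Theorem~1 of \citet{li2023}, take $t=2D$ in \eqref{eq:omega-N} and $k\asymp s/n$. For every bounded cost, the right side of \eqref{eq:main} is then
\[
O\bigl((\eps+De^{2D/\eps})\,n/s\bigr).
\]
When $D/\eps$ is bounded, the rate thus improves from $\eps\sqrt{n/s}$ to $\eps n/s$, and the budget from $n\log^4n$ to $n\log n$. Nothing is assumed about the potentials or the spectrum. Removing the spectral assumption matters, because it can hold only for bounded $n$. Indeed, the smallest singular value of a matrix with entries in $[0,1]$ is at most $\sqrt n$, so a bounded condition number is incompatible with a spectral norm of order $n^\alpha$ for $\alpha>1/2$.

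Theorem~\ref{thm:ot} also quantifies the benefit of importance sampling. If $p_f\ge\pi_f/c'$ for all $f$ in Algorithm~\ref{alg:main}, then \eqref{eq:omega-p} makes the bound $O(c'(D+\eps)n/s)$. This holds for every bounded cost, with no dependence on $1/\eps$ or on a dimension.

When nothing is known about $\pi$, the geometry of the cost takes over. For $0<\gamma\le2$, call $\C$ \emph{$(d,\gamma,\Lambda)$-regular} if $C_{ij}=F_j(\x_i)$ for points $\x_i\in[0,1]^d$ and functions $F_j:[0,1]^d\to[0,\Lambda]$ satisfying
\begin{align*}
&|F_j(\x)-F_j(\x')|\le\Lambda\|\x-\x'\|^\gamma &&\text{if }\gamma\le1,\\
&\|\nabla F_j(\x)\|\le\Lambda,\quad\|\nabla F_j(\x)-\nabla F_j(\x')\|\le\Lambda\|\x-\x'\|^{\gamma-1}&&\text{if }\gamma>1.
\end{align*}
Only one of the two supports has to be $d$-dimensional. The cost $\|\x_i-\y_j\|^p$ on $[0,1]^d$ is regular with $\gamma=\min(p,2)$, for every $p>0$.

\begin{corollary}\label{cor:holder}
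In Theorem~\ref{thm:ot}, let $\C$ be $(d,\gamma,\Lambda)$-regular and let $0<\eps\le1$. Then, with $c$ depending only on $d,\gamma,\Lambda$,
\[
\EE\Bigl[\ind_{\cG}\bigl|\widehat{\OT}_\eps-\OT_\eps\bigr|\Bigr]\le c\times
\begin{cases}
\min\{\eps^{1-d/\gamma}/k,\ k^{-\gamma/d}\}&\text{if }d>\gamma,\\
\bigl(1+\log\min\{k,1/\eps\}\bigr)/k&\text{if }d=\gamma,\\
1/k&\text{if }d<\gamma.
\end{cases}
\]
\end{corollary}

Since $\cG$ does not depend on $\eps$, we may let $\eps\to0$ with $(q_f)$ fixed. Thus, for $d>\gamma$, restricting the unregularized OT problem to the sampled pairs raises its value by $O((n/s)^{\gamma/d})$, whatever the marginals. The next theorem shows that both terms in the first case of the corollary are necessary.

\begin{theorem}\label{thm:lower}
For $d\ge1$ and $0<\gamma\le2$ there is $c>0$ with the following property. Let $0<\eps\le1$ and $1\le k\le cn$, and let $(q_f)$ be any inclusion probabilities with $\sum_fq_f\le kn$. Then there are points $\x_i,\y_j\in[0,1]^d$ such that, for uniform marginals and $C_{ij}=\|\x_i-\y_j\|^\gamma$,
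\[
\PP\Bigl(\widehat{\OT}_\eps-\OT_\eps\ge c\min\{\eps^{1-d/\gamma}/k,\ k^{-\gamma/d}\}\Bigr)\ge1-e^{-cn/k}.
\]
For uniform marginals and $\C=0$, the error is at least $c\eps/k$ with the same probability.
\end{theorem}

The first statement applies to all probabilities chosen without reference to the cost, including the OT rule of \textsc{Spar-Sink}. Together with Corollary~\ref{cor:holder}, it determines the best worst-case error among such rules up to a constant factor, for $d>\gamma$, all $\eps\in(0,1]$ and $n\log n\lesssim s\lesssim n^2$. The second statement shows that the rate $n/s$ cannot be improved even with full knowledge of the plan.

We finally turn to UOT. There the sparsified problem is always feasible, and condition \eqref{eq:design} is not needed.

\begin{theorem}\label{thm:uot}
For all positive vectors $\ba,\bb$, all $\C\in[0,\infty]^{n\times n}$, all $\lambda,\eps>0$ and all inclusion probabilities,
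\[
\EE\bigl|\widehat{\UOT}_{\lambda,\eps}-\UOT_{\lambda,\eps}\bigr|\le(4\lambda+3\eps)\,\omega(\pi).
\]
\end{theorem}

The values of $q_f$ at pairs with $K_f=0$ play no role. By \eqref{eq:omega-p}, the bound is $n/s$ times a factor that measures the quality of the sampling rule. For example, suppose that $q_f\ge c_3s/n^2$, that $\C/\eps$ is bounded, and that the weights within each marginal are comparable. The scaling equations then make all entries of $\pi$ comparable, and the bound is $O((\lambda+\eps)\,\pi([n]^2)\,n/s)$. For fixed $\lambda,\eps$ and bounded transported mass, this improves the rate $\sqrt{n/s}$ in Theorem~2 of \citet{li2023}.

\section{Concluding Remarks}\label{sec:conclude}

Random sparsification of the Sinkhorn kernel changes the optimal value at the rate $n/s$, with no spectral assumption. For regular costs in dimension $d>\gamma$, we have found the exact joint dependence of the worst-case error on $n$, $s$ and $\eps$.

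Several questions remain. Our bounds differ by a logarithm when $d=\gamma$, and we do not determine the dependence on $\eps$ when $d<\gamma$. The lower bound concerns the sparsified optimal value, and does not cover other estimators built from the same entries. Finally, our results are about the converged value: we have not bounded the number of Sinkhorn iterations, optimized the constants, or run experiments.

\appendix
\section{Technical Details}

We view pairs $f=(i,j)$ as edges of a bipartite graph on the rows and columns, oriented from row to column. For both OT and UOT, put $\tilde\pi_f=\pi_f\xi_f/q_f$ and $W=\sum_f(\tilde\pi_f-\pi_f)$. Since $(\pi^\sharp_{ij})^2\le\max_{j'}\pi^\sharp_{ij'}\cdot\max_{i'}\pi^\sharp_{i'j}$, we have
\begin{equation}\label{eq:W}
\EE W=0,\qquad \EE W^2\le\sum_f(\pi_f^\sharp)^2\le\omega(\pi)^2/4 .
\end{equation}
By independence, every real function $\Phi$ of the sample satisfies
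\begin{equation}\label{eq:insert}
\EE\,\Phi(S\cup\{f\})=\EE[\xi_f\Phi(S)]/q_f .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ot}}

Let $Y=(\widehat{\OT}_\eps-\OT_\eps)/\eps$. An additive matrix has the same inner product with every element of $\U(\ba,\bb)$, and $\log(\pi_f/K_f)$ is additive. Using also $x\log(x/y)\ge x-y$, we get
\begin{equation}\label{eq:Y}
Y=\min_{\T\in\U(\ba,\bb)}\sum_fT_f\log\frac{T_f}{\tilde\pi_f}\ \ge\ -W .
\end{equation}

Let $\cF$ be the family of edge sets that connect all rows and columns and are the exact support of some element of $\U(\ba,\bb)$. This family is closed under adding an edge, because the new edge closes an even cycle around which a small mass can be shifted. For $S\in\cF$, the minimizer $\T^S$ in \eqref{eq:Y} is positive on $S$, as $x\log x$ has slope $-\infty$ at $0$. Lagrange multipliers then give an additive matrix $\phi^S$ with
\begin{equation}\label{eq:TS}
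T^S_f=\tilde\pi_f\exp(\phi^S_f),\qquad Y=\langle\T^S,\phi^S\rangle=\langle\pi,\phi^S\rangle .
\end{equation}
In particular $\tK$ can be scaled. By connectivity, $\phi^S$ is uniquely determined on all of $[n]^2$. For $S\in\cF$ we write
\begin{equation}\label{eq:h}
\phi_f=\phi_f^S,\qquad\phi_f^+=\phi_f^{S\cup\{f\}},\qquad h_f=\phi_f-\phi_f^+ .
\end{equation}
The first three lemmas control $h$. The next three relate large values of $\phi$ to the geometry of the cost and to the expansion of the sampled graph.

We use the following facts about a finite connected multigraph with positive conductances \citep[Chapters~2 and~4]{lyons2016}. The voltage of a current from $u$ to $v$ lies everywhere between its values at $v$ and $u$. Effective resistance is decreasing in the conductances and homogeneous of degree $-1$ (Rayleigh). Finally, draw a \emph{random spanning tree} with probability proportional to the product of its conductances. It contains a given edge with probability equal to the conductance of that edge times the effective resistance between its ends (Kirchhoff).

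\begin{lemma}\label{lem:network}
Consider a finite multigraph with oriented edges $g$ and conductances $w_g>0$. Let $f$ be an edge from $u$ to $v\ne u$ such that the graph without $f$ is connected. Let $\ell_f$ be the probability that the random spanning tree contains $f$. For $g\neq f$, let $J_g:\RR\to\RR$ satisfy
\[
J_g(0)=0,\qquad\operatorname{sign}(r)J_g(r)\ge w_g(1-e^{-|r|}).
\]
Let $z$ be a function on the vertices, and let $\nabla_gz$ be its value at the tail of $g$ minus its value at the head. If $(J_g(\nabla_gz))_{g\ne f}$ is a flow of value $w_f$ from $u$ to $v$, then $h=z_u-z_v$ is positive and $1-e^{-h}\le2\ell_f$.
\end{lemma}

\begin{proof}
For $g\ne f$, put $\bar w_g=J_g(\nabla_gz)/\nabla_gz>0$, with $\bar w_g=w_g$ if $\nabla_gz=0$. Let $R$ and $\bar R$ be the effective resistances between $u$ and $v$ in the graph without $f$, for the conductances $w$ and $\bar w$. By construction, $z$ is the voltage of a current of value $w_f$ for the conductances $\bar w$. Hence $h=w_f\bar R>0$, and $|\nabla_gz|\le h$ for all $g$.

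The function $(1-e^{-r})/r$ is decreasing and at most $1$ on $(0,\infty)$, so $\bar w_g\ge w_g(1-e^{-h})/h$. Rayleigh's principle gives $h=w_f\bar R\le w_fRh/(1-e^{-h})$, that is, $1-e^{-h}\le w_fR$. By Kirchhoff's formula, $\ell_f=w_fR/(1+w_fR)\ge\frac12\min(1,w_fR)$.
\end{proof}

\begin{lemma}\label{lem:average}
Let $\cF'$ be a family of edge sets that is closed under adding an edge. Suppose each $S\in\cF'$ comes with a random forest contained in $S$, and let $\ell_f(S)$ be the probability that this forest contains $f$. Suppose the numbers $h_f(S)\ge0$ vanish for $f\in S$ and satisfy $1-e^{-h_f(S)}\le2\ell_f(S\cup\{f\})$ for $f\notin S$. Then, for every deterministic matrix $\sigma\ge0$,
\[
\EE\Bigl[\ind_{\{S\in\cF'\}}\sum_f\sigma_f\bigl(1-e^{-h_f(S)}\bigr)\Bigr]\le2\,\omega(\sigma).
\]
\end{lemma}

\begin{proof}
Pairs with $q_f=1$ contribute nothing. For the others, apply \eqref{eq:insert} to $\Phi(S)=\ind_{\{S\in\cF'\}}\ell_f(S)$. This bounds the left side by $2\,\EE[\ind_{\{S\in\cF'\}}\sum_f\sigma_f^\sharp\ell_f(S)]$. The inner sum is the mean $\sigma^\sharp$-weight of a forest. Root each tree of a forest, and assign each edge to its end farther from the root. Each vertex receives at most one edge, so every forest has weight at most $\omega(\sigma)$.
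\end{proof}

\begin{lemma}\label{lem:loo}
The quantities in \eqref{eq:h} satisfy $h_f\ge0$. For every deterministic $\sigma\ge0$,
\[
\EE\Bigl[\ind_{\{S\in\cF\}}\sum_f\sigma_f(h_f\wedge1)\Bigr]\le4\,\omega(\sigma),
\qquad
\EE\Bigl[\ind_{\{S\in\cF\}}\sum_f\pi_fe^{\phi_f^+}\Bigr]\le1 .
\]
\end{lemma}

\begin{proof}
Give each $S\in\cF$ the random spanning tree for the conductances $\T^S$. Let $f\notin S$, $S'=S\cup\{f\}$ and $w=\T^{S'}$. Since $\phi^S-\phi^{S'}$ is additive, there is a function $z$ on the rows and columns with $\phi^S_g-\phi^{S'}_g=\nabla_gz$ for all $g$. For $g\in S$ we have $T_g^S-T_g^{S'}=J_g(\nabla_gz)$, where $J_g(r)=w_g(e^r-1)$. The two plans have the same marginals, so these differences form a flow of value $w_f$ from the row of $f$ to its column. Lemma~\ref{lem:network} gives $h_f>0$ and $1-e^{-h_f}\le2\ell_f(S')$. The first bound follows from Lemma~\ref{lem:average} and $h\wedge1\le2(1-e^{-h})$.

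By \eqref{eq:insert} and \eqref{eq:TS},
\[
\EE\bigl[\ind_{\{S\in\cF\}}\pi_fe^{\phi_f^+}\bigr]\le\EE\bigl[\ind_{\{S\cup\{f\}\in\cF\}}\pi_f\exp(\phi_f^{S\cup\{f\}})\bigr]=\EE\bigl[\ind_{\{S\in\cF\}}T_f^S\bigr].
\]
Summing over $f$ gives the second bound.
\end{proof}

We next bound $\omega$ in terms of the cost. Define the subadditive functional
\[
\kappa(\sigma)=\sum_i\max_j\frac{\sigma_{ij}}{b_j}+\sum_j\max_i\frac{\sigma_{ij}}{a_i}.
\]
By \eqref{eq:design}, $q_{ij}<1$ implies $q_{ij}\ge k\max(a_i,b_j)$. Hence
\begin{equation}\label{eq:kappa}
\omega(\sigma)\le\kappa(\sigma)/k .
\end{equation}
The form of $\pi$ gives, for $f=(i,j)$ and $f'=(i',j')$,
\begin{equation}\label{eq:cross}
\pi_{ij}\pi_{i'j'}=e^{\chi(f,f')/\eps}\,\pi_{ij'}\pi_{i'j}.
\end{equation}
For a nonempty rectangle $R=I\times J$, let $\sigma^R_{ij}=\pi(\{i\}\times J)\,\pi(I\times\{j\})/\pi(R)$ on $R$, and let $\sigma^R$ vanish elsewhere.

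\begin{lemma}\label{lem:blocks}
Let $t\ge0$.
\begin{enumerate}
\item[(a)] If $R$ is $t$-flat, then $e^{-t/\eps}\pi\le\sigma^R\le e^{t/\eps}\pi$ on $R$, and $\kappa(\sigma^R)\le2$.
\item[(b)] $\kappa(\pi)\le2e^{t/\eps}\cN(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Summing \eqref{eq:cross} over $(i',j')\in R$, with $|\chi|\le t$, gives the first claim. Also $\sigma^R_{ij}/b_j\le\pi(\{i\}\times J)/\pi(R)$, and these bounds sum to $1$ over $i\in I$. The columns are symmetric.

(b) For each row $i$, choose $j(i)$ maximizing $\pi_{ij}/b_j$. By \eqref{eq:cross}, the set $\Gamma=\{(i,j(i)):i\in[n]\}$ is $0$-monotone. So it meets at most $\cN(t)$ rectangles of a partition attaining $\cN(t)$. In such a rectangle $R$, fix $(i_0,j_0)\in\Gamma\cap R$. For every $(i,j)\in\Gamma\cap R$,
\[
\frac{\pi_{ij}}{b_j}\cdot\frac{\pi_{i_0j_0}}{b_{j_0}}
\le e^{t/\eps}\,\frac{\pi_{ij_0}}{b_{j_0}}\cdot\frac{\pi_{i_0j}}{b_j}
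\le e^{t/\eps}\,\frac{\pi_{ij_0}}{b_{j_0}}\cdot\frac{\pi_{i_0j_0}}{b_{j_0}} .
\]
Since $\sum_i\pi_{ij_0}=b_{j_0}$, the sum of $\pi_{ij}/b_j$ over $\Gamma\cap R$ is at most $e^{t/\eps}$. Sum over $R$, and argue in the same way for the columns.
\end{proof}

Part (b) and \eqref{eq:kappa} prove \eqref{eq:omega-N}. The next lemma replaces $\pi$, at level $L$, by a measure whose complexity is that of the coarser scale $L\eps$.

\begin{lemma}\label{lem:scale}
For each $L>0$ there is a deterministic matrix $\sigma_L\ge0$ with $\kappa(\sigma_L)\le82\,\cN(L\eps)$ such that, for every additive $\phi$ and every $B\subseteq[n]^2$,
\[
\pi(B\cap\{\phi>9L\})\le\sigma_L(B)+\tfrac19\,\pi(\phi<-L)+20e^{-3L}\sum_{f\notin B,\ \phi_f>4L}\pi_fe^{\phi_f}.
\]
\end{lemma}

\begin{proof}
Let $t=L\eps$ and $N=\cN(t)$, and fix a partition attaining $\cN(t)$. Put
\[
\Gamma_1=\Bigl\{(i,j):\frac{\pi_{ij}}{b_j}\ge e^{-L}\max_{j'}\frac{\pi_{ij'}}{b_{j'}}\Bigr\},\qquad
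\Gamma_2=\Bigl\{(i,j):\frac{\pi_{ij}}{a_i}\ge e^{-L}\max_{i'}\frac{\pi_{i'j}}{a_{i'}}\Bigr\}.
\]
Each of these sets is $2t$-monotone by \eqref{eq:cross}. So the family $\mathcal R$ of rectangles of the partition that meet $\Gamma_1\cup\Gamma_2$ has at most $2N$ members. Let $\pi^\circ$ be the restriction of $\pi$ to the complement of their union. Then $\kappa(\pi^\circ)\le e^{-L}\kappa(\pi)\le2N$ by Lemma~\ref{lem:blocks}(b). Define
\[
\sigma_L=\pi^\circ+20\sum_{R\in\mathcal R}\sigma^R,\qquad\text{so that}\qquad\kappa(\sigma_L)\le2N+80N .
\]

Fix $R\in\mathcal R$, and let $x=\pi(\phi>9L\mid R)$, $y=\pi(\phi<-L\mid R)$ and $z=\sigma^R(\phi>4L)/\pi(R)$. Draw $(i,j)$ and $(i',j')$ independently from $\pi(\cdot\mid R)$. Both $(i,j')$ and $(i',j)$ have law $\sigma^R/\pi(R)$, and $\phi_{ij'}+\phi_{i'j}=\phi_{ij}+\phi_{i'j'}$. With probability at least $x(1-y)$ this sum exceeds $8L$. Therefore $x(1-y)\le2z$.

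If $y\le9/10$, this gives $x\le20z$. Otherwise $x\le1-y\le y/9$. In both cases
\[
\pi(R\cap\{\phi>9L\})\le\tfrac19\,\pi(R\cap\{\phi<-L\})+20\,\sigma^R(\phi>4L).
\]
Since $\sigma^R\le e^L\pi$, we also have
\[
\sigma^R(\phi>4L)\le\sigma^R(B)+e^{-3L}\sum_{f\in R\setminus B,\ \phi_f>4L}\pi_fe^{\phi_f}.
\]
Sum over the disjoint rectangles in $\mathcal R$, and bound the remaining mass by $\pi^\circ(B)$.
\end{proof}

The last lemma defines $\cG$ and handles the scales larger than $D+\eps$. Put $\mu=\ba\bb^\top$ and $M=4+2D/\eps$. Lemma~\ref{lem:blocks}(a) with $R=[n]^2$ gives
\begin{equation}\label{eq:mu}
e^{4-M}\mu\le\pi\le e^{M-4}\mu,\qquad\kappa(\mu)\le2 .
\end{equation}

\begin{lemma}\label{lem:good}
Let $Q_f=\mu_f\xi_f/q_f$. Let $\cG$ be the event that every row and column sum of $Q$ lies between $0.95$ and $1.05$ times its mean, and that
\[
|Q(I\times J)-a(I)b(J)|\le0.05\sqrt{a(I)b(J)}\qquad\text{for all }I,J\subseteq[n].
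\]
Then $\PP(\cG^c)\le e^{-k/2000}$. On $\cG$ we have $S\in\cF$ and
\begin{equation}\label{eq:far}
\int_{18M}^\infty\pi(\phi>L)\,dL\le28M\,\mu(\phi>3M).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Probability.} The $i$th row sum of $Q$, divided by $a_i$, is $1+\sum_jb_j(\xi_{ij}/q_{ij}-1)$. Terms with $q_{ij}=1$ vanish. By \eqref{eq:design}, the others are bounded by $1/k$ and have total variance at most $1/k$. By Bernstein's inequality, a deviation above $0.05$ has probability at most $2e^{-k/1000}$. The same holds for each column.

For the second requirement we use Theorem~1.6 of \citet{tropp2012}. It states that if $\mathbf Z_f$ are independent centered $n\times n$ matrices of spectral norm at most $r$, and both $\sum\EE\mathbf Z_f\mathbf Z_f^\top$ and $\sum\EE\mathbf Z_f^\top\mathbf Z_f$ have norm at most $v$, then
\[
\PP\Bigl(\bigl\|\textstyle\sum_f\mathbf Z_f\bigr\|_2\ge x\Bigr)\le2n\exp\Bigl(-\frac{x^2}{2v+2rx/3}\Bigr).
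\]
Let $\mathbf Z_{ij}$ have the single entry $\sqrt{a_ib_j}(\xi_{ij}/q_{ij}-1)$ at position $(i,j)$. Both variance matrices are diagonal, and \eqref{eq:design} allows $r=v=1/k$. So $\|\sum_f\mathbf Z_f\|_2\le0.05$ except with probability $2ne^{-k/1000}$. Testing against the vectors $(\sqrt{a_i}\ind_{i\in I})_i$ and $(\sqrt{b_j}\ind_{j\in J})_j$ gives the required inequality. In total, $\PP(\cG^c)\le6ne^{-k/1000}\le e^{-k/2000}$.

\emph{Expansion.} Assume $\cG$ from now on. Since $0.95-0.75-0.05\sqrt{1.5}>1/8$ and $\frac12(\frac12-0.05)>1/5$,
\begin{align}
a(I)\le\tfrac12,\ \ b(J)\le\tfrac32a(I)\quad&\Longrightarrow\quad Q(I\times J^c)\ge a(I)/8,\label{eq:exp1}\\
a(I)\ge\tfrac12,\ \ b(J)\ge\tfrac12\quad&\Longrightarrow\quad Q(I\times J)\ge1/5.\label{eq:exp2}
\end{align}
The first implication also holds with rows and columns exchanged.

\emph{Scalability.} By \eqref{eq:exp1} applied to $J^c$, its symmetric version, and \eqref{eq:exp2}, every nonempty rectangle $I\times J$ with $a(I)+b(J)\ge1$ meets $S$. By the supply--demand theorem \citep{gale1957}, two nonnegative vectors $\ba',\bb'$ with the same total $m$ have a coupling supported within $S$ if $a'(I)+b'(J)\le m$ for all nonempty rectangles disjoint from $S$. These inequalities are strict for $\ba,\bb$. They therefore persist when the marginals of $\delta\ind_S$ are subtracted, for small $\delta>0$. Adding $\delta\ind_S$ back gives a plan with support exactly $S$.

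If a connected component of $S$ has rows $I$ and columns $J$, this plan shows that $a(I)=b(J)>0$. Since $I\times J^c$ is disjoint from $S$, the set $J^c$ must be empty, and then $I=[n]$. Thus $S\in\cF$.

\emph{Tails of the potentials.} Write $\phi_{ij}=\alpha_i+\beta_j$ and $\T=\T^S$. By \eqref{eq:TS} and \eqref{eq:mu}, we have $T_f\ge e^4Q_f$ if $\phi_f>M$, and $T_f\le e^{-4}Q_f$ if $\phi_f<-M$.

Suppose $I=\{\alpha>r\}$ satisfies $0<a(I)\le1/2$, and put $J=\{\beta<M-r\}$ and $I'=\{\alpha>r-2M\}$. On $I\times J^c$ we have $\phi>M$, so $Q(I\times J^c)\le e^{-4}a(I)$. Then \eqref{eq:exp1} forces $b(J)>\frac32a(I)$. On $(I')^c\times J$ we have $\phi<-M$, so $b(J)\le a(I')+1.05e^{-4}b(J)$. Together these give $a(I')\ge\frac75a(I)$.

Let $m_\alpha$ and $m_\beta$ be medians of $\alpha$ under $\ba$ and of $\beta$ under $\bb$. We have shown that
\begin{equation}\label{eq:decay}
a(\alpha>r+2M)\le\tfrac57\,a(\alpha>r)\qquad\text{for }r\ge m_\alpha,
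\end{equation}
and the same holds for $\beta$.

Next we show that $-3M\le m_\alpha+m_\beta\le M$. If the sum exceeded $M$, then \eqref{eq:exp2} would give $T(\{\alpha\ge m_\alpha\}\times\{\beta\ge m_\beta\})\ge e^4/5>1$. For the lower bound, the rectangle $\{\alpha\le m_\alpha\}\times\{\beta\le m_\beta+2M\}$ has $T$-mass at least $\frac12+\frac9{14}-1=\frac17$, by \eqref{eq:decay} for $\beta$. If $m_\alpha+m_\beta<-3M$, this mass would be at most $1.05e^{-4}<1/7$.

It follows that $(\phi_{ij}-18M)_+\le(\alpha_i-m_\alpha-6M)_++(\beta_j-m_\beta-6M)_+$. By \eqref{eq:decay},
\[
\sum_ia_i(\alpha_i-m_\alpha-6M)_+\le7M\,a(\alpha>m_\alpha+6M)\le14M\,\mu(\phi>3M).
\]
The last step uses that $\phi>3M$ on $\{\alpha>m_\alpha+6M\}\times\{\beta\ge m_\beta\}$. Adding the same bound for $\beta$ proves \eqref{eq:far}.
\end{proof}

We can now assemble the proof.

\begin{proof}[Proof of Theorem~\ref{thm:ot}]
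On $\cG$, let $B=\{f:h_f>1\}$ and $\tau(L)=\pi(B\cap\{\phi>L\})$, and put
\[
Z=\sum_f\pi_f(e^{\phi_f^+}-1),\qquad
\Psi_-=\int_1^\infty\pi(\phi<-L)\,dL,\qquad
\Psi_+=\sum_{f\notin B,\ \phi_f>3}\pi_fe^{\phi_f}.
\]
Let $\psi(x)=e^x-1-x$. For $f\notin B$ we have $\phi_f-1\le\phi_f^+\le\phi_f$. Since $\psi(x)\ge(-x-1)_+$ for all $x$, and $\psi(x)\ge e^x/2$ for $x\ge2$,
\[
\phi_f-(e^{\phi_f^+}-1)=h_f-\psi(\phi_f^+)\le h_f-(-\phi_f-1)_+-\tfrac16e^{\phi_f}\ind_{\{\phi_f>3\}}.
\]
For $f\in B$, the left side is at most $1+(\phi_f)_+-(-\phi_f-1)_+$. Summing against $\pi$ and using \eqref{eq:TS} gives
\begin{equation}\label{eq:basic}
Y\le Z+\sum_f\pi_f(h_f\wedge1)+\int_0^\infty\tau(L)\,dL-\Psi_--\tfrac16\Psi_+ .
\end{equation}

Split the integral at $27$ and $18M$. The first part is at most $27\pi(B)$. By Lemma~\ref{lem:scale} and $\tau\le\pi(B)$, the second part is
\[
9\int_3^{2M}\tau(9L)\,dL\le9\int_3^{2M}\min\{\pi(B),\sigma_L(B)\}\,dL+\Psi_-+60e^{-9}\Psi_+ .
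\]
Here $\sigma_L$ can be chosen piecewise constant in $L$, so the integral is well defined. By \eqref{eq:far}, \eqref{eq:mu} and $M\ge4$, the third part is at most
\[
28M\bigl(\mu(B)+e^{-2M-4}\Psi_+\bigr)\le28M\mu(B)+112e^{-12}\Psi_+ .
\]
Since $60e^{-9}+112e^{-12}<1/6$, the negative terms in \eqref{eq:basic} absorb all occurrences of $\Psi_-$ and $\Psi_+$. Therefore, on $\cG$,
\[
Y\le Z+28\sum_f\pi_f(h_f\wedge1)+9\int_3^{2M}\min\{\pi(B),\sigma_L(B)\}\,dL+28M\mu(B).
\]

Lemma~\ref{lem:loo} gives $\EE[\ind_\cG Z]\le\PP(\cG^c)\le2000/k$. It also gives $\EE[\ind_\cG\,\sigma(B)]\le4\omega(\sigma)$ for every deterministic $\sigma\geq 0$. Put $\zeta(t)=\min\{1,\omega(\pi),\cN(t)/k\}$. Using \eqref{eq:kappa} for $\sigma_L$ and $\mu$, we obtain an absolute constant $c$ such that
\begin{equation}\label{eq:EY}
\EE[\ind_\cG Y]\le c\Bigl(\frac Mk+\min\{1,\omega(\pi)\}+\int_3^{2M}\zeta(L\eps)\,dL\Bigr).
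\end{equation}
By \eqref{eq:Y}, $|Y|\le Y+2W_+$. By \eqref{eq:W} and $W_+\le\sum_f\tilde\pi_f$, we have $\EE W_+\le\min\{1,\omega(\pi)\}$. So \eqref{eq:EY} also holds for $|Y|$, with a larger $c$.

Finally, \eqref{eq:omega-N} gives $\min\{1,\omega(\pi)\}\le2e\,\zeta(t)$ for all $t\le\eps$. Multiplying by $\eps$, we conclude that
\[
\EE\bigl[\ind_\cG|\widehat{\OT}_\eps-\OT_\eps|\bigr]\le c'\Bigl(\frac{M\eps}{k}+\int_0^{2M\eps}\zeta(t)\,dt\Bigr).
\]
This implies \eqref{eq:main}, because $M\eps=2D+4\eps$ and $\zeta(t)\le1/k$ for $t\ge2D$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:holder}}

In this subsection, implied constants depend only on $d,\gamma,\Lambda$.

\begin{lemma}\label{lem:cover}
If $\C$ is $(d,\gamma,\Lambda)$-regular, then $\cN(t)=O(\max\{1,t^{-d/\gamma}\})$.
\end{lemma}

\begin{proof}
We may assume $t<2\Lambda$. Choose $r\le1$ with $1/r$ an integer and $c_0t/4\le r^\gamma\le c_0t$, where $c_0$ is a sufficiently small constant. Partition $[0,1]^d$ into $r^{-d}$ cubes $P$ of side $r$, with centers $\x_P$. If $\gamma\le1$, the rectangles $\{i:\x_i\in P\}\times[n]$ are $t$-flat, and the claim follows.

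Let $\gamma>1$. Partition $\RR^d$ into grid cubes $P'$ of side $r^{\gamma-1}$. The nonempty rectangles of the form
\[
\{i:\x_i\in P\}\times\{j:\nabla F_j(\x_P)\in P'\}
\]
partition $[n]^2$. For two columns $j,j'$ of such a rectangle, $\|\nabla(F_j-F_{j'})\|=O(r^{\gamma-1})$ on $P$. Hence $|\chi|=O(r^\gamma)$ on the rectangle, which is $t$-flat if $c_0$ is small enough.

Let $\Gamma$ be $2t$-monotone. To $(i,j)\in\Gamma$ attach the vectors
\[
\bm u=\x_i/r,\qquad\bm p=\nabla F_j(\x_i)/r^{\gamma-1},\qquad\bm z=(2\Lambda+1)\bm u-\bm p .
\]
For $f,f'\in\Gamma$, Taylor's formula gives
\[
-2t\le\chi(f,f')\le r^\gamma\bigl(-\langle\bm p-\bm p',\bm u-\bm u'\rangle+2\Lambda\|\bm u-\bm u'\|^\gamma\bigr).
\]
Since $x^\gamma\le1+x^2$ and $t=O(r^\gamma)$, it follows that
\[
\langle\bm z-\bm z',\bm u-\bm u'\rangle\ge\|\bm u-\bm u'\|^2-O(1).
\]
Thus $\|\bm z-\bm z'\|\le1$ implies $\|\bm u-\bm u'\|=O(1)$, and then $\|\bm p-\bm p'\|=O(1)$. Moreover, $\|\nabla F_j(\x_i)-\nabla F_j(\x_P)\|=O(r^{\gamma-1})$ for $\x_i\in P$. So the elements of $\Gamma$ whose $\bm z$ lies in a given set of diameter $1$ meet $O(1)$ rectangles. All the vectors $\bm z$ lie in a ball of radius $O(1/r)$, which is covered by $O(r^{-d})$ such sets.
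\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Take $D=\Lambda$. By Lemma~\ref{lem:cover}, and by \eqref{eq:omega-N} with $t=\eps$, the integrand in \eqref{eq:main} is
\[
O\bigl(\max\{t,t_0\}^{-d/\gamma}/k\bigr),\qquad t_0=\max\{\eps,k^{-\gamma/d}\}\le1 .
\]
Its integral over $[0,2\Lambda]$ is $O(t_0^{1-d/\gamma}/k)$ if $d>\gamma$, $O((1+\log(1/t_0))/k)$ if $d=\gamma$, and $O(1/k)$ if $d<\gamma$. Each of these bounds also covers the term $(D+\eps)/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection, $c$ denotes positive constants depending only on $d$ and $\gamma$.

\begin{proof}
\emph{Construction.} Choose $A_0\ge4$ such that $\sqrt2\sum_{\bm z\in\mathbb Z^d\setminus\{0\}}e^{-A\|\bm z\|^\gamma}\le e^{-A/2}$ for all $A\ge A_0$. Put
\[
\nu_1=\max\{1,\lfloor(A_0\eps)^{-1/\gamma}\rfloor\},\quad\nu_2=\lceil(8k)^{1/d}\rceil,\quad\nu=\min(\nu_1,\nu_2),\quad N=\nu^d,\quad A=\frac1{\eps\nu^\gamma}.
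\]
If $\nu\ge2$, then $A\ge A_0$. Since $k\le cn$, we may assume $N\le n$ and $k\le n/32$.

The \emph{sites} are the $N$ points of $\{0,1/\nu,\dots,(\nu-1)/\nu\}^d$. Place $m_v\in\{\lfloor n/N\rfloor,\lceil n/N\rceil\}$ of the points $\x_i$, and the same number of the points $\y_j$, at each site $v$. Then $n/(2N)\le m_v\le2n/N$ and $m_{v'}\le2m_v$. Call $(i,j)$ \emph{local} if $\x_i=\y_j$. If the columns are assigned to sites uniformly at random, the sum of $q_f$ over local pairs has mean at most $2kn/N$. Fix an assignment for which this bound holds. Then at least $n/2$ rows are \emph{poor}, meaning that the sum of $q_f$ over their local pairs is at most $4k/N$.

By uniqueness, $\pi_{ij}$ is a symmetric function of the sites of $i$ and $j$. A local entry at $v$ is at most $1/(nm_v)$. By \eqref{eq:cross}, an entry between $v$ and $v'$ is therefore at most $e^{-\|v-v'\|^\gamma/\eps}/(n\sqrt{m_vm_{v'}})$. If $\nu\ge2$, each row thus sends at most the fraction $e^{-A/2}\le1/2$ of its mass to other sites. If $\nu=1$, there are no other sites. In either case $n\pi_f\ge1/(2m_v)$ for every local pair $f$ at $v$.

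\emph{Reduction to one row.} The variables $X_i=n\sum_j\tilde\pi_{ij}$ are independent with mean $1$. By \eqref{eq:Y} and the log-sum inequality in each row, $Y\ge-\frac1n\sum_i\log X_i$. Let $0<\theta<1$, and suppose that $\EE X_i^\theta\le1-\rho$ for every poor row. The other rows satisfy $\EE X_i^\theta\le1$. Markov's inequality for $\prod_iX_i^\theta$ gives
\begin{equation}\label{eq:chernoff}
\PP\Bigl(Y\le\frac{\rho}{4\theta}\Bigr)\le e^{n\rho/4}(1-\rho)^{n/2}\le e^{-n\rho/4}.
\end{equation}
Fix a poor row $i$ at site $v$, and write $X=X_i$.

\emph{Case 1: $\nu=\nu_2$.} Here $\nu\ge2$ and $N\ge8k$. So the event $E$ that no local pair of row $i$ is sampled has probability $p\ge1/2$. Take $\theta=2/A\le1/2$. Since $\EE[X\mid E]\le e^{-A/2}$, Jensen's inequality on $E$ and H\"older's inequality on $E^c$ give
\[
\EE X^\theta\le p/e+(1-p)^{1-\theta}\le p/e+\sqrt{1-p}\le0.9 .
\]
By \eqref{eq:chernoff}, with probability at least $1-e^{-n/40}$ we have $\eps Y\ge\eps A/80\ge ck^{-\gamma/d}$.

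\emph{Case 2: $\nu=\nu_1<\nu_2$.} Here $c\eps^{-d/\gamma}\le N<8k$. Put $w_j=n\pi_{ij}$, so that $\sum_jw_j=1$. With $\psi(x)=e^x-1-x$, independence gives
\[
1+\EE\psi(1-X)=\EE e^{1-X}=\prod_j\Bigl(1+\EE\psi\bigl(w_j-w_j\xi_{ij}/q_{ij}\bigr)\Bigr)\ge1+\sum_jq_{ij}\psi(-u_j),
\]
where $u_j=w_j(1-q_{ij})/q_{ij}$. At least $m_v/2$ local columns satisfy $q_{ij}\le8k/(Nm_v)\le1/2$. For them, $q_{ij}u_j\ge1/(4m_v)$ and $u_j\ge N/(32k)$. Since $\psi(-u)\ge u\min(1,u)/e$ for $u\ge0$, we obtain
\[
\EE\psi(1-X)\ge\frac{N}{256\,e\,k}.
\]
The ratio $\psi(1-x)/(\sqrt x-1)^2$ extends continuously to $[0,\infty]$, so it is bounded. Therefore
\[
\EE\sqrt X=1-\tfrac12\,\EE(\sqrt X-1)^2\le1-cN/k .
\]
By \eqref{eq:chernoff} with $\theta=1/2$, with probability at least $1-e^{-cn/k}$ we have $\eps Y\ge c\eps N/k\ge c\eps^{1-d/\gamma}/k$.

The two cases prove the first statement. The computation in Case~2 with a single site, $N=1$, proves the statement for $\C=0$.
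\end{proof}

\subsection{Proof of Theorem~\ref{thm:uot}}

\begin{proof}
A zero row or column of $\K$ contributes the same constant to both values, so we delete it. We also ignore all pairs with $K_f=0$. Let $\theta=\eps/\lambda$. For every $\A\ge0$, Fenchel duality gives \citep[see][]{chizat2018}
\begin{equation}\label{eq:udual}
\mathcal W(\A)=\sup_{\alpha,\beta}\ \lambda\sum_ia_i(1-e^{-\theta\alpha_i})+\lambda\sum_jb_j(1-e^{-\theta\beta_j})-\eps\sum_{i,j}A_{ij}e^{\alpha_i+\beta_j}.
\end{equation}
The objective is strictly concave. If $\A$ has no zero row or column, it tends to $-\infty$ at infinity and has a unique maximizer. The optimal plan is then $(A_{ij}e^{\alpha_i+\beta_j})$, with marginals $(a_ie^{-\theta\alpha_i})$ and $(b_je^{-\theta\beta_j})$.

Fix $\eta>0$, and let $X_\eta=\mathcal W(\tK+\eta\K)-\mathcal W(\K)$. Measuring the dual variables from the maximizer for $\K$, we get
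\begin{equation}\label{eq:Xeta}
X_\eta=\max_{\alpha,\beta}\sum_{i,j}\pi_{ij}\Bigl\{\lambda\bigl(2-e^{-\theta\alpha_i}-e^{-\theta\beta_j}\bigr)+\eps-\eps\Bigl(\eta+\frac{\xi_{ij}}{q_{ij}}\Bigr)e^{\alpha_i+\beta_j}\Bigr\}.
\end{equation}
Let $(\alpha^S,\beta^S)$ be the maximizer, put $\phi^S_{ij}=\alpha^S_i+\beta^S_j$, and define $\phi,\phi^+,h$ by \eqref{eq:h}. Let $\bar\ba,\bar\bb$ be the marginals of $\pi$. Stationarity says that the matrix with entries $\pi_g(\eta+\xi_g/q_g)e^{\phi^S_g}$ has row sums $a_i^S=\bar a_ie^{-\theta\alpha_i^S}$ and column sums $b_j^S=\bar b_je^{-\theta\beta_j^S}$.

Associate with $S$ the following network on the rows, the columns and one ground vertex.
\begin{itemize}
\item Every pair $g$ gives an edge of conductance $\eta\pi_ge^{\phi_g^S}$.
\item Every $g\in S$ gives a parallel \emph{sampled} edge of conductance $\pi_ge^{\phi_g^S}/q_g$.
\item Row $i$ and column $j$ have edges to the ground, oriented toward it, with conductances $(1\wedge\theta)a_i^S$ and $(1\wedge\theta)b_j^S$.
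\end{itemize}
The sampled edges of the random spanning tree form a random forest contained in $S$.

Let $f\notin S$, and consider the network of $S'=S\cup\{f\}$, with conductances $w$. Put $z_i=\alpha_i^S-\alpha_i^{S'}$ on rows, $z_j=\beta_j^{S'}-\beta_j^S$ on columns, and $z=0$ at the ground. On edges from rows to columns take $J_g(r)=w_g(e^r-1)$. On the ground edges of row $i$ and column $j$ take, respectively,
\[
J(r)=a_i^{S'}(1-e^{-\theta r})\qquad\text{and}\qquad J(r)=b_j^{S'}(e^{\theta r}-1).
\]
These functions satisfy the hypothesis of Lemma~\ref{lem:network}, because $1-e^{-\theta|r|}\ge(1\wedge\theta)(1-e^{-|r|})$. Subtract the stationarity equations for $S'$ from those for $S$. The result says that the values $J_g(\nabla_gz)$, on all edges except the sampled edge $f$, have net outflow $w_f$ at the row of $f$, net outflow $-w_f$ at its column, and zero net outflow at all other rows and columns. Conservation at the ground follows by summation. Lemmas~\ref{lem:network} and~\ref{lem:average}, the latter for the family of all edge sets, give $h_f\ge0$ and
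\begin{equation}\label{eq:uloo}
\EE\sum_f\pi_f(1-e^{-h_f})\le2\,\omega(\pi).
\end{equation}

In \eqref{eq:Xeta}, drop the negative term containing $\eta$, and use $e^{-\theta\alpha_i}+e^{-\theta\beta_j}\ge2e^{-\theta\phi_{ij}/2}$. Taking expectations and applying \eqref{eq:insert} gives
\[
\EE X_\eta\le\EE\sum_f\pi_f\bigl(2\lambda+\eps-2\lambda e^{-\theta\phi_f/2}-\eps e^{\phi_f^+}\bigr).
\]
By convexity of the exponential and $\lambda\theta=\eps$,
\[
2\lambda e^{-\theta\phi_f/2}+\eps e^{\phi_f^+}\ge(2\lambda+\eps)\exp\Bigl(-\frac{\eps h_f}{2\lambda+\eps}\Bigr)\ge(2\lambda+\eps)e^{-h_f}.
\]
Hence \eqref{eq:uloo} yields $\EE X_\eta\le(4\lambda+2\eps)\omega(\pi)$.

Let $X=\mathcal W(\tK)-\mathcal W(\K)$. By \eqref{eq:udual}, $\mathcal W$ is lower semicontinuous, so $X\le\liminf_{\eta\to0}X_\eta$. The sample space is finite, and therefore $\EE X\le(4\lambda+2\eps)\omega(\pi)$. Inserting the maximizer for $\K$ into \eqref{eq:udual} for $\tK$ gives $X\ge-\eps W$. By \eqref{eq:W}, we conclude that
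\[
\EE|X|\le\EE X+2\eps\,\EE W_+\le(4\lambda+3\eps)\,\omega(\pi).\qedhere
\]
\end{proof}

\end{document}
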